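# Optimal one-shot robust estimation for data distributed by their covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N$ regression records are divided equally among $K$ machines according to their covariates, and each machine reports only its local modal regression estimate. We determine how accurately these reports can be combined. We assume a fixed dimension $p$, bounded covariates with a bounded density, and normal scale mixture errors, and we let $N\to\infty$ before $K$. The lower bounds are worst-case over unknown storage rules and designs, with a sufficiently large design bound. For $p\ge4$, the minimax estimation error is of order $K^{2/3}/\sqrt N$, whereas averaging gives $K/\sqrt N$. For $p=3$ the same holds up to a logarithmic factor. A modal aggregator attains the rate. When the master also holds $n$ pilot records, with $n$ above a constant and $p\ge3$, the minimax distance to the global estimator is of order $\sqrt{K/(nN)}$. In this setting, one round therefore reproduces the global estimator exactly when $n/K\to\infty$.

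**Keywords** Distributed data · Minimax lower bound · Modal regression · Nonrandom storage · Pilot sample

## 1 Introduction

Massive data sets are seldom shuffled before they are stored. Records are filed by time, place or some other attribute, so different worker machines see different parts of the covariate space. The master machine must then combine analyses of samples that do not resemble one another.

Distributed estimators are either one-shot or iterative. A one-shot method collects one local estimate from each worker and usually averages them (Zhang et al., 2013; Dobriban and Sheng, 2021). An iterative method exchanges gradients over several rounds (Jordan et al., 2019). For heterogeneous machines, Zhu et al. (2021) and Gu and Chen (2022) weight the local estimates by matrices, which must also be transmitted. Wang et al. (2020) and Pan et al. (2021) first draw a pilot sample and then update the pilot estimate in a second round.

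Li et al. (2023) combined a pilot sample of size $n$ with the robust modal regression (MR) criterion of Yao et al. (2012). Their workers transmit vectors only, and their theorem gives the efficiency of the global estimator when $n/\sqrt N\to\infty$. In their experiments the data are sorted by covariates, and the average of the local MR estimates deteriorates. This leaves two questions. *First*, is averaging at fault, or do the local estimates themselves lack the information? *Second*, if a pilot sample is needed, how large must it be?

Under covariate-based storage, the local estimates are asymptotically normal with a common mean and unknown covariances. The first question is thus related to heteroskedastic mean estimation (Chierichetti et al., 2014; Liang and Yuan, 2020; Pensia et al., 2022; Compton and Valiant, 2024; Han et al., 2026). The closest multivariate result is that of Diakonikolas et al. (2025), which is nearly optimal when a given fraction of the covariances are bounded in operator norm. Here, however, every local covariance can be inflated by $K^2$ in some direction, and their guarantee is then no better than that of the average. The relevant constraint is a different one: all the local designs must fit inside a single covariate distribution.

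In this article, we answer both questions. The worst-case errors are as follows.

| Information and method | Target | Order of the error |
|---|---|---|
| Local estimates, averaged | True coefficient | $K/\sqrt N$ |
| Local estimates, best rule | True coefficient | $K^{2/3}/\sqrt N$ |
| Local estimates and $n$ pilot records, best rule | Global estimator | $\sqrt{K/(nN)}$ |

The table assumes Conditions (A1)–(A3) below with a sufficiently large design bound, fixed $p\ge4$, and $n$ above a constant. The limit $N\to\infty$ is taken first. For $p=3$, the lower bound in the second row loses a factor $(\log K)^{1/3}$.

The second row is the main result. Under random storage a single machine has error $\sqrt{K/N}$. Hence all $K$ local estimates together can be less informative than one estimate from a randomly filled machine. The third row replaces the pilot requirement $n\gg\sqrt N$ by $n\gg K$, removes the second round, and shows that a smaller pilot cannot work with these messages.

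Section 2 gives the estimators and their asymptotic properties. Section 3 works out two storage strategies, and Section 4 discusses the scope of the results. All theorems are proved in the Appendix.

## 2 One-shot aggregation of modal regression estimates

### 2.1 Problem setup

Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d. observations from
$$Y_i=X_i^{\mathrm T}\beta_0+\epsilon_i,\qquad \beta_0\in\mathbb R^p .$$
Machine $k$ stores the records indexed by $S_k$, where $|S_k|=N/K$. Write $k(i)$ for the machine that stores record $i$, and put
$$\Sigma_k=\frac KN\sum_{i\in S_k}X_iX_i^{\mathrm T}.$$

A simple random sample $\mathcal P$ of $n\ge0$ records is moved to the master, which observes $(X_i,Y_i,k(i))$ for $i\in\mathcal P$. In the same round, machine $k$ sends
$$\hat\beta_k=\arg\max_{\beta\in\mathbb R^p}\sum_{i\in S_k\setminus\mathcal P}\phi_h(Y_i-X_i^{\mathrm T}\beta),$$
where $\phi_h$ is the $N(0,h^2)$ density and $h$ is fixed. Ties are broken in a measurable, regression equivariant way, and least squares is used if no maximizer exists. The global estimator $\hat\beta_N$ is defined in the same way from all $N$ records. Set
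$$\xi=\frac{E\dot\phi_h^2(\epsilon)}{\{E\ddot\phi_h(\epsilon)\}^2},\qquad a_N=\sqrt{K\xi/N}.$$

A *rule* $T$ is any possibly randomized function of the local estimates and the pilot sample. It may use the error distribution, but it does not know the covariate distribution or the storage mechanism.

### 2.2 Modal aggregator and pilot aggregator

Suppose first that $n=0$. Let $b_N=K^{2/3}/\sqrt N$ and define
$$G(t)=\sum_{k=1}^K\exp\{-\|\hat\beta_k/b_N-t\|^2/2\},\qquad \hat W=\max_tG(t).$$
The function $G$ may have a long ridge, along which its maximizer is unstable. We therefore start from the centroid
$$t_\tau=\frac{\int t\,\{G(t)-\tau\}_+\,dt}{\int\{G(t)-\tau\}_+\,dt},\qquad \tau\sim U[\hat W/2,\,3\hat W/4].\tag{1}$$
The *modal aggregator* is
$$\tilde\beta=b_N\tilde t,\qquad \tilde t\in\arg\max\{G(t):\|t-t_\tau\|\le K^{1/3}/\hat W\}.\tag{2}$$

When a pilot sample is available, we replace each pilot response by the fitted value from its own machine and apply least squares. This gives the *pilot aggregator*
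$$\check\beta=\Big(\sum_{i\in\mathcal P}X_iX_i^{\mathrm T}\Big)^{-1}\sum_{i\in\mathcal P}X_iX_i^{\mathrm T}\hat\beta_{k(i)},\tag{3}$$
which is set to zero if the matrix is singular.

**Remark 1** Combining a rough central estimate with a local mode goes back to Chierichetti et al. (2014) and Pensia et al. (2022). The centroid at a random level is what handles a ridge of unknown direction here without a logarithmic loss. Estimator (3) is a sampled version of the weighted estimator of Zhu et al. (2021), and it resembles ensemble distillation (Lin et al., 2020). It does not need the pilot to contain a record from every machine.

### 2.3 Asymptotic properties and algorithm

We use the following conditions.

(A1) The covariate satisfies $\|X\|\le L$ and has a Lebesgue density bounded by $L$.

(A2) The errors are independent of the covariates and have a fixed law of the form $\epsilon=\sigma g$. Here $g\sim N(0,1)$ is independent of $\sigma>0$, and $E\sigma^{-2}<\infty$.

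(A3) The partition $S_1,\dots,S_K$ is a function of $X_1,\dots,X_N$ and of auxiliary randomness independent of the data.

These conditions cover the uniform design, the normal, $t(3)$ and Cauchy errors, and the three storage strategies in the simulations of Li et al. (2023). Below, $\sup$ is taken over $\beta_0$ and over all designs and storage mechanisms satisfying (A1) and (A3). Constants may depend on $p$, $L$, $\xi$ and $\delta$, but not on $K$, $n$ or $N$. Let $\ell=1$ if $p\ge4$ and $\ell=\log K$ if $p=3$.

**Theorem 1** *Suppose that (A1)–(A3) hold and $n=0$.*

(a) *For every $p\ge1$ and $\delta>0$ there is $C$ such that, for all sufficiently large $K$,*
$$\limsup_{N\to\infty}\ \sup P\big(\|\tilde\beta-\beta_0\|>CK^{2/3}N^{-1/2}\big)\le\delta .$$

(b) *For every $p\ge3$ there is $L_0(p)$ with the following property. If $L\ge L_0(p)$, there is $c>0$ such that, for all sufficiently large $K$,*
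$$\liminf_{N\to\infty}\ \inf_T\ \sup P\big(\|T-\beta_0\|\ge c\,\ell^{-1/3}K^{2/3}N^{-1/2}\big)\ge\tfrac14 .$$

**Theorem 2** *Suppose that (A1)–(A3) hold.*

(a) *For every $p\ge1$ and $\delta>0$ there are $C$ and $n_0$ such that, for all $K$ and all $n\ge n_0$,*
$$\limsup_{N\to\infty}\ \sup P\big(\|\check\beta-\hat\beta_N\|>C\sqrt{K/(nN)}\big)\le\delta .$$
*If $K$ is fixed, $n\to\infty$ and $n/N\to0$, then $\check\beta-\hat\beta_N=o_p(N^{-1/2})$.*

(b) *If $p\ge3$ and $L\ge L_0(p)$, there are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and $n\ge1$,*
$$\liminf_{N\to\infty}\ \inf_T\ \sup P\big(\|T-\hat\beta_N\|\ge c\sqrt{K/(nN)}\big)\ge\tfrac14 .$$
*For $n\le K$, the same bound holds with $\beta_0$ in place of $\hat\beta_N$.*

**Remark 2** The exponent $2/3$ has an informal explanation. Measure errors in units of $a_N$. If each machine receives covariates within $1/K$ of a random hyperplane, its error has length about $K$ in a random direction. About $\Delta$ local estimates then fall within distance $\Delta$ of $\beta_0$ and form a small peak.

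To hide this peak, add a ridge of width $\Delta$ that puts $\Delta^2$ points in the same region. The ridge itself reveals a shift of size $\Delta$ unless its length is at least $\Delta^3$. It therefore needs $\Delta^4$ machines, whose covariates lie within about $\Delta^{-2}$ of one hyperplane. A bounded density allows $K\Delta^{-2}$ such machines. This gives $\Delta=K^{1/6}$.

**Algorithm 1** (one round)

1. Each worker sends $\hat\beta_k$ and the covariates of its pilot records, if any.
2. If there is no pilot sample, the master computes (1) and returns (2).
3. Otherwise, the master returns (3).

## 3 Two storage strategies

By Lemma 2 in the Appendix, the average $K^{-1}\sum_k\hat\beta_k$ is asymptotically normal with mean $\beta_0$ and covariance
$$\frac{\xi}{NK}\sum_{k=1}^K\Sigma_k^{-1}.\tag{4}$$
Under (A1)–(A3), its loss is therefore due to variance and not to bias.

**Example 1** Let $X$ be uniform on $(0,1)^3$ and sort the records by the first coordinate, as in Strategy 3 of Li et al. (2023). In the limit, the first machine has the global design with its first coordinate divided by $K$. Hence $(\Sigma_1^{-1})_{11}\to K^2(\Sigma^{-1})_{11}$, where $\Sigma=EXX^{\mathrm T}$. By (4), the asymptotic variance of the first averaged coefficient is at least $K$ times that of the global estimator. By Theorem 2(a), a pilot sample that grows arbitrarily slowly with $N$ removes this loss.

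**Example 2** Let $p\ge3$ and $L\ge L_0(p)$. Section A.4 gives a design and a storage mechanism for which $\Sigma_k^{-1}\to I+K^2u_ku_k^{\mathrm T}$ for every $k$, with unit vectors $u_k$. The trace of (4) is then at least $\xi K^2/N$ in the limit. Conversely, Lemma 1 bounds this trace by $CK^2/N$ for every admissible storage. The worst-case error of the average is thus of order $K/\sqrt N$.

## 4 Summary and discussions

Under covariate-based storage, averaging can be improved by a factor $K^{1/3}$ in the worst case, and for $p\ge4$ by no more. A pilot sample closes the remaining gap to the global estimator once it contains many records per machine.

The results have several limits. They do not cover storage that depends on the responses, which Li et al. (2023) allow. They take $N\to\infty$ first, and so do not say how fast $K$ may grow with $N$. The hard designs obey (A1) with a fixed $L$, but they vary with $K$ and are unknown to the master. The lower bounds concern local estimates and pilot records, not arbitrary messages. Finally, (1) involves a $p$-dimensional integral and is practical only for small $p$. The sharp rate for $p=2$ and the logarithmic factor for $p=3$ remain open.

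## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $K$, $n$ or $N$. We write TV for total variation distance.

### A.1 The local designs and the local estimates

**Lemma 1** *Fix $K$. With probability tending to one, uniformly under (A1) and (A3), we have $K^{-1}\sum_k\Sigma_k\succeq cI$ and*
$$\|\Sigma_k\|\le L^2,\qquad \det\Sigma_k\ge cK^{-2},\qquad \#\{k:v^{\mathrm T}\Sigma_kv\le s^2\}\le CKs\tag{5}$$
*for all $k$, all unit vectors $v$ and all $s>0$.*

*Proof* Ellipsoids form a VC class. So with probability tending to one, their empirical and true probabilities differ by at most $1/(4K)$.

Take any $j\ge1$ machines and let $M$ be the average of their matrices $\Sigma_k$. It is almost surely invertible for large $N$. By Markov's inequality, at least half of the records on these machines lie in $\{x:x^{\mathrm T}M^{-1}x\le2p\}$. This ellipsoid has probability at most $C(\det M)^{1/2}$. Hence $\det M\ge c(j/K)^2$.

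The bound $\|\Sigma_k\|\le L^2$ is immediate. Taking $j=K$ and $j=1$ gives the two lower bounds. For the machines counted in (5), we have $\det M\le s^2L^{2p-2}$, which gives the last claim. □

**Lemma 2** *Fix $K$ and let $n=o(N)$. Uniformly under (A1)–(A3),*
$$\hat\beta_k-\beta_0=\zeta_k+o_p(N^{-1/2}),\qquad \zeta_k=\frac{\Sigma_k^{-1}}{E\ddot\phi_h(\epsilon)}\,\frac KN\sum_{i\in S_k}X_i\dot\phi_h(\epsilon_i),$$
*and $\hat\beta_N-\beta_0=\bar\zeta+o_p(N^{-1/2})$, where $\bar\zeta=(\sum_k\Sigma_k)^{-1}\sum_k\Sigma_k\zeta_k$.*

*Given the covariates, the partition and $\mathcal P$, the law of $((\hat\beta_k-\beta_0)/a_N)_{k\le K}$ is at TV distance $o_p(1)$ from $\bigotimes_kN(0,\Sigma_k^{-1})$.*

*Proof* By Lemma 1 and a subsequence argument, it suffices to treat deterministic designs, partitions and pilot sets for which each $\Sigma_k$ has a positive definite limit. The machines are then independent.

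The function $\bar\phi(t)=E\phi_h(\epsilon-t)$ is a mixture of centered normal densities. It is even and strictly decreasing in $|t|$, and $\bar\phi''(0)<0$. In particular, $E\dot\phi_h(\epsilon)=0$ and $0<\xi<\infty$.

For some $c_K>0$ and every unit vector $v$, at least a fraction $c_K$ of the local records satisfy $|v^{\mathrm T}X_i|\ge c_K$. On $\|\beta-\beta_0\|\ge\eta$, the expected criterion per record is therefore below its maximum by at least $c_K\{\bar\phi(0)-\bar\phi(c_K\eta)\}$.

The functions $\phi_h(y-x^{\mathrm T}\beta)$ are bounded, and their upper level sets are slabs. The VC uniform law of large numbers for independent observations thus gives consistency. A Taylor expansion of the score, using the bounded third derivative of $\phi_h$, gives the expansion of $\hat\beta_k$. Deleting $o(N)$ records does not affect it. The same argument applies to $\hat\beta_N$. Lindeberg's theorem gives weak convergence to the stated normal law.

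To obtain TV convergence, condition on the scales $\sigma_i$. The weighted least squares estimate with weights $\sigma_i^{-2}$ is normal and independent of its residuals. By equivariance, $\hat\beta_k$ differs from it by a function of those residuals. Hence
$$(\hat\beta_k-\beta_0)/a_N=V_N^{1/2}g+D_N,$$
where $g\sim N(0,I)$ is independent of $(V_N,D_N)$. Since $E\sigma^{-2}<\infty$, $V_N$ converges in probability to a positive definite matrix $V$.

Replacing $V_N$ by $V$ changes the law by $o(1)$ in TV. The densities of $V^{1/2}g+D_N$ are uniformly bounded and equicontinuous, so weak convergence implies their pointwise convergence. Scheffé's lemma completes the proof. □

### A.2 Proof of Theorem 1(a)

By translation equivariance and Lemmas 1 and 2, we may assume the following. We have $\beta_0=0$, the matrices $\Sigma_k$ are fixed and satisfy (5), and the vectors $U_k=\hat\beta_k/b_N$ are independent $N(0,\xi K^{-1/3}\Sigma_k^{-1})$. We must show that $\|\tilde t\|\le C$ with probability at least $1-\delta$.

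*Step 1: the mean of $G$.* Put $A_k=(I+\xi K^{-1/3}\Sigma_k^{-1})^{-1}\preceq I$ and $w_k=(\det A_k)^{1/2}$. A Gaussian integral gives
$$m(t):=EG(t)=\sum_kw_k\exp(-t^{\mathrm T}A_kt/2).$$
Let $W=m(0)$. The function $m$ is even, decreases along rays from the origin, and is $W$-Lipschitz.

An eigenvalue $\lambda$ of $\Sigma_k$ corresponds to an eigenvalue of $A_k$ that is at least $c\min(1,K^{1/3}\lambda)$. Hence $A_k\succeq c\Sigma_k$. If some $\lambda$ is at most $K^{-1/3}$, then $\det A_k\ge cK^{1/3}\det\Sigma_k$. Otherwise $\det A_k\ge c$. In both cases $w_k\ge cK^{-5/6}$.

Fix a unit vector $v$ and let $\alpha_k=(v^{\mathrm T}A_kv)^{1/2}$. Then $w_k\le\alpha_k$, and (5) gives $\#\{k:\alpha_k\le s\}\le CKs$. In particular, at least half of the $\alpha_k$ exceed a positive constant. It follows that
$$W-m(t)\ge c_1K^{1/6}\quad\text{for }\|t\|\ge1,\qquad\text{and so}\qquad c_1K^{1/6}\le W\le K.\tag{6}$$
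Grouping the machines according to $j\le\rho\alpha_k<j+1$ gives
$$m(\rho v)\le\sum_{j\ge0}CK\Big(\frac{j+1}{\rho}\Big)^2e^{-j^2/2}\le CK\rho^{-2}.\tag{7}$$

*Step 2: fluctuations.* For a smooth function $F$ and a unit cube $Q$, the fundamental theorem of calculus in each coordinate gives
$$\sup_Q|F|\le\sum_{\alpha\in\{0,1\}^p}\int_Q|\partial^\alpha F|.$$
The kernel $\kappa(t)=e^{-\|t\|^2/2}$ satisfies $|\partial^\alpha\kappa|^q\le C_q\kappa$ for $q\ge2$. Rosenthal's inequality states that independent centered variables satisfy $E|\sum Z_k|^q\le C_q\{(\sum EZ_k^2)^{q/2}+\sum E|Z_k|^q\}$. Applying it to $\partial^\alpha(G-m)(t)$ gives
$$E\sup_Q|G-m|^q\le C_qW^{q/2}.\tag{8}$$

Let $\varepsilon=(\log K)^{-2}$ and $\mathcal E=\{\sup_t|G-m|\le\varepsilon W\}$. By (5), $E\|U_k\|^2\le CK^2$. So all $\|U_k\|$ are at most $K^2$, except with probability $C/K$. In that case, both $G$ and $m$ are at most $1\le\varepsilon W$ outside the ball of radius $2K^2$.

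Cover this ball by $CK^{2p}$ unit cubes, and apply (6) and (8) with $q=24p+2$. This shows that $P(\mathcal E)\to1$ as $K\to\infty$. On $\mathcal E$, the conditional law of $\tau/W$ given the data is supported on $[0.4,0.8]$ and has density at most $5$.

*Step 3: most levels are regular.* Put $S=(K/W)^{1/2}$. For $u\in[0.3,0.9]$, let $V(u)$ be the number of unit lattice cubes that meet $\{m>uW\}$. This set is star-shaped about the origin. Together with (7), this shows that it lies in the ball of radius $C\min\{S,V(u)\}$.

The function $V$ is nonincreasing. The sets $I_j=\{u:2^j\le V(u)<2^{j+1}\}$ are therefore intervals, and $O(\log K)$ of them are nonempty. For a small constant $\gamma>0$, put
$$\eta_j=\gamma\min(2^j/S,\,S/2^j)^{1/(2p+2)}.$$
Call $u\in[0.4,0.8]$ *regular* if, for some $j$, both $u-\varepsilon$ and $u+\varepsilon+\eta_j$ lie in $I_j$. The other levels have total measure at most
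$$\sum_{j:\,I_j\ne\emptyset}(2\varepsilon+\eta_j)\le C\varepsilon\log K+C\gamma .$$

*Step 4: the centroid.* Fix a regular $u$ with index $j$, and let $\Omega=\{m>(u-\varepsilon)W\}$. This set is symmetric. Its volume is at most $2^{j+1}$ and its radius is at most $C\min(S,2^j)$. On $\mathcal E$, the numerator of $t_{uW}$ in (1) equals
$$F=\int_\Omega t\,\{G(t)-uW\}_+\,dt .$$

Changing the signs of all the $U_k$ shows that $EF=0$. Let $F_k$ be the same integral with the $k$th term of $G$ removed. The Efron–Stein inequality (Boucheron et al., 2013) gives $E\|F\|^2\le\sum_kE\|F-F_k\|^2$. Since $\int\kappa\le C$, we obtain
$$E\|F\|^2\le C\min(S,2^j)^2\sum_kE\Big\{\int_\Omega\kappa(U_k-t)\,dt\Big\}^2\le C\min(S,2^j)^2\,2^jW .$$

For the denominator, choose a point of $\{m>(u+\varepsilon+\eta_j)W\}$ in each of $2^j$ lattice cubes. On $\mathcal E$, we have $G-uW\ge\eta_jW/2$ within distance $\eta_j/2$ of each chosen point. These balls overlap at most $3^p$ times. The denominator is therefore at least $c2^j\eta_j^{p+1}W$.

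Define $z$ by $z^2=K^{1/3}/W$, so that $S/W=z^3$. The two bounds give
$$E\big(\|t_{uW}\|^2\,1_{\mathcal E}\big)\le\frac{C\min(S,2^j)^2}{2^j\eta_j^{2p+2}W}=C\gamma^{-2p-2}z^3 .$$
Integrating over the level, we obtain
$$P\big(\mathcal E,\ \|t_\tau\|>Az^{3/2}\big)\le C\big(\varepsilon\log K+\gamma+\gamma^{-2p-2}A^{-2}\big).$$
Choose $\gamma$ small and then $A\ge1$ large. For large $K$, the event $\mathcal E\cap\{\|t_\tau\|\le Az^{3/2}\}$ then has probability at least $1-\delta/2$.

*Step 5: the local mode.* On that event, the search radius in (2) lies in $[z^2/2,2z^2]$. Fix a constant $z_0\ge4A^2$. If $z\le z_0$, then $\|\tilde t\|\le Az_0^{3/2}+2z_0^2$, as required.

If $z>z_0$, the search ball contains the origin and lies in $\{\|t\|\le4z^2\}$. The latter set is covered by $Cz^{2p}$ unit cubes. By (8) with $q=2p+2$, we have $|G-m|<c_1K^{1/6}/2$ throughout it, except with probability $Cz^{-2}$. This probability is at most $\delta/2$ when $z_0$ is large.

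Outside this exception, $G(\tilde t)\ge G(0)$ implies $m(\tilde t)>W-c_1K^{1/6}$. By (6), $\|\tilde t\|<1$. □

### A.3 Proof of Theorem 2(a)

Let $\hat\Sigma=n^{-1}\sum_{i\in\mathcal P}X_iX_i^{\mathrm T}$. Its mean squared Frobenius distance from $K^{-1}\sum_k\Sigma_k$ is at most $L^4/n$. By Lemma 1, $\hat\Sigma\succeq cI$ except with probability $C/n+o(1)$. On this event, Lemma 2 gives
$$\check\beta-\hat\beta_N=\hat\Sigma^{-1}\frac1n\sum_{i\in\mathcal P}R_i+o_p(N^{-1/2}),\qquad R_i=X_iX_i^{\mathrm T}(\zeta_{k(i)}-\bar\zeta).$$

The vectors $R_1,\dots,R_N$ sum to zero and do not depend on $\mathcal P$. Since $\bar\zeta$ minimizes $\sum_k(\zeta_k-b)^{\mathrm T}\Sigma_k(\zeta_k-b)$ over $b$,
$$E\frac1N\sum_{i=1}^N\|R_i\|^2\le\frac{L^2}K\sum_kE\,\zeta_k^{\mathrm T}\Sigma_k\zeta_k=L^2pa_N^2 .$$
The pilot mean of the $R_i$ therefore has second moment at most $L^2pa_N^2/n$. Both claims follow from Markov's inequality. □

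### A.4 Storage with prescribed local covariances

From now on $p\ge3$. Unless stated otherwise, $c$ and $C$ depend only on $p$.

Let $Z$ have independent symmetric coordinates with $|Z_j|$ uniform on $[\sqrt{3/7},\,2\sqrt{3/7}]$. Then $EZZ^{\mathrm T}=I$. Let $\Gamma=O\,\mathrm{diag}(\gamma_j)O^{\mathrm T}$, with $O$ orthogonal, have smallest eigenvalue $1$. Denote by $f_\Gamma$ the density of $O\,\mathrm{diag}(\gamma_j^{-1/2})Z$. Its second moment matrix is $\Gamma^{-1}$, and
$$f_\Gamma(x)\le C(\det\Gamma)^{1/2}\,1\{\|x\|\ge1/2,\ x^{\mathrm T}\Gamma x\le2p\}.\tag{9}$$

We want to give machine $k$ the density $f_{\Gamma_k}$. The average of these densities may be large where many of them overlap. The next lemma removes such places without changing the second moments.

**Lemma 3** *There is $\eta_0=\eta_0(p)>0$ with the following property. If a Borel set $J$ satisfies $\pi:=\int_{J^c}f_\Gamma\le\eta_0$, then some probability density $\tilde f\le2f_\Gamma1_J$ has second moment matrix $\Gamma^{-1}$ and satisfies $\|\tilde f-f_\Gamma\|_1\le C\pi$.*

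*Proof* By a linear change of variables, we may take $f_\Gamma$ to be the density $f$ of $Z$. Let $\psi(x)$ be the vector of the monomials $1$ and $x_ix_j$, $i\le j$. The matrix $M_J=\int_J\psi\psi^{\mathrm T}f$ is within $C\pi$ of a fixed positive definite matrix. Put
$$\tilde f=f\,1_J\Big(1+\psi^{\mathrm T}M_J^{-1}\int_{J^c}\psi f\Big).$$
Then $\int\psi\tilde f=\int\psi f$. For small $\eta_0$, the correction term in the parentheses is at most $C\pi\le1$ in absolute value on the support of $f$. □

Given $\Gamma_1,\dots,\Gamma_K$, put
$$\bar f=K^{-1}\sum_kf_{\Gamma_k},\qquad J=\{\bar f\le L/2\},\qquad \pi_k=\int_{J^c}f_{\Gamma_k}.$$
Call the family *realizable* if every $\pi_k$ is at most $\eta_0$.

For a realizable family, give each record an independent uniform label $k$, and draw its covariate from the density $\tilde f_k$ of Lemma 3. The covariate density is at most $2\bar f1_J\le L$, so (A1) holds if $L\ge\sqrt{2p}$. The labels can equivalently be drawn given the covariates. Relabel $O_p(\sqrt N)$ records to make the machine sizes equal. Then (A3) holds and $\Sigma_k\to_p\Gamma_k^{-1}$.

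Write $\langle f,g\rangle=\int fg$.

**Lemma 4** *Let $\Gamma_1,\dots,\Gamma_K$ be independent copies of $\Gamma$. Suppose that, for some $M\ge1$, all $x$ and every possible value $\Gamma'$ of $\Gamma$,*
$$Ef_\Gamma(x)\le M,\qquad f_{\Gamma'}(x)\le MK,\qquad E\langle f_\Gamma,f_{\Gamma'}\rangle^2\le MK^{9/10}.\tag{10}$$
*If $L\ge44M/\eta_0$, the family is realizable with probability at least $1-1/K$.*

*Proof* Condition on $\Gamma_k$. The variables $\langle f_{\Gamma_j},f_{\Gamma_k}\rangle/K$, $j\ne k$, are independent and lie in $[0,M]$. Their means sum to at most $M$, and their second moments sum to at most $v=MK^{-1/10}$.

By Bennett's inequality (Boucheron et al., 2013), their sum exceeds its mean by $t$ with probability at most $\{ev/(Mt)\}^{t/M}$. For $t=20M$ this is at most $K^{-2}$. Including the term $j=k$, we get $\langle\bar f,f_{\Gamma_k}\rangle\le22M$ outside this event, and hence $\pi_k\le44M/L$. A union bound over $k$ finishes the proof. □

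A *needle of length* $\Lambda\ge1$ is the random matrix $\Gamma=I+\Lambda^2uu^{\mathrm T}$, where $u$ is uniform on the unit sphere. We claim that, if the second smallest eigenvalue of $\Gamma'$ is at most $D^2$, then
$$f_\Gamma\le C\Lambda,\qquad Ef_\Gamma(x)\le C,\qquad E\langle f_\Gamma,f_{\Gamma'}\rangle^2\le C\sqrt{\Lambda D}.\tag{11}$$
The first two bounds follow from (9), because $f_\Gamma(x)>0$ requires $\|x\|\ge1/2$ and $|u^{\mathrm T}x|\le C/\Lambda$.

For the third, let $|x\wedge x'|$ be the area of the parallelogram spanned by $x$ and $x'$. Write $u=g/\|g\|$ with $g\sim N(0,I)$, and restrict to the independent event $\|g\|\le1$. This gives
$$P(|u^{\mathrm T}x|\le t,\ |u^{\mathrm T}x'|\le t)\le Ct^2/|x\wedge x'|.$$
Hence $Ef_\Gamma(x)f_\Gamma(x')\le C\min(\Lambda,|x\wedge x'|^{-1})$.

Now draw $x$ and $x'$ independently from $f_{\Gamma'}$, and use the coordinates of its two smallest eigenvalues. We have $|x\wedge x'|\ge|x_1x_2'-x_2x_1'|$ and $|x_1|\ge1/2$. The coordinate $x_2'$ is independent of the others and has density at most $CD$. Thus $P(|x\wedge x'|\le s)\le CDs$, and the third expectation in (11) is at most $C(s^{-1}+\Lambda Ds)$. Taking $s=(\Lambda D)^{-1/2}$ proves the claim.

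In particular, Lemma 4 applies to needles of length $K$. This gives the storage in Example 2.

### A.5 Proof of Theorem 1(b)

We draw the covariances independently and compare two locations, as Chierichetti et al. (2014) and Liang and Yuan (2020) did for scalar variances.

For nonnegative integrable functions, let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Its square is subadditive over sums and mixtures, and it does not increase under convolution with a probability law. The TV distance between two product laws is at most $(\sum H^2)^{1/2}$, where the sum runs over the factors. With $e_1$ the first coordinate vector, the Cauchy–Schwarz inequality along a segment gives
$$\int_{\|x\|\ge R}\{\sqrt{g(x)}-\sqrt{g(x-te_1)}\}^2dx\le t^2\int_{\|x\|\ge R-t}\|\nabla\sqrt g\|^2 .\tag{12}$$

*Step 1: the prior.* Let $B\ge1$ be a constant to be chosen. Put $d=\min(3,p-1)$ and $\Delta=(K/\ell^2)^{1/6}$. Let $r$ range over the powers of two in $[1,\Delta^2]$, and define
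$$y_r=\min\Big(\frac r\Delta,\frac\Delta r\Big),\qquad \omega_r=\max\Big(y_r,\frac r{\Delta^2}\Big)^{1/8},\qquad s_r=\frac{B\ell\Delta^3y_r}{\omega_r^2},\qquad K_r=\frac{s_r\Delta y_r}{\omega_r}.$$
Then $\sum_ry_r\le\sum_r\omega_r\le C$. For large $K$, we have $r\le\Delta^2\le s_r\le K$ and $\sum_rK_r\le CB\ell\Delta^4<K$.

Let $D_r=\mathrm{diag}(s_r,r,\dots,r)$, and let $\Pi$ be a uniformly random orthogonal projection of rank $d$. With probability $K_r/K$, take
$$\Gamma=I+D_r\Pi D_r .$$
We call this component *layer* $r$. With the remaining probability $K_*/K$, let $\Gamma$ be a needle of length $BK$. Since $d<p$, the smallest eigenvalue of $\Gamma$ is always $1$. Its second smallest eigenvalue is at most $2\Delta^4$.

*Step 2: realizability.* In layer $r$, we have $(\det\Gamma)^{1/2}\le Cs_rr^{d-1}$. By (9), $f_\Gamma(x)>0$ requires $\|\Pi D_rx\|\le C$ and $\|D_rx\|\ge r/2$. For fixed $x$, this has probability at most $Cr^{-d}$. The contribution of layer $r$ to $Ef_\Gamma(x)$ is therefore at most
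$$C\,\frac{K_r}K\,\frac{s_r}r=CB^2\,\frac{y_r^3}{\omega_r^5}\,\frac\Delta r\le CB^2y_r .\tag{13}$$
Here we used $\Delta/r\le1/y_r$ and $\omega_r^5\ge y_r$. Since $ry_r\le\Delta$, we also have, in layer $r$,
$$f_\Gamma\le Cs_rr^2\le CBK\,\frac{r/\Delta^2}{\omega_r^2}\le CBK(r/\Delta^2)^{3/4}.\tag{14}$$

The contribution of layer $r$ to $E\langle f_\Gamma,f_{\Gamma'}\rangle^2$ is at most the product of (13) and (14), which is at most $CB^3K\Delta^{-3/4}$. There are $O(\log K)$ layers. By (11), the needles contribute at most $CB^{1/2}K^{2/3}$. Hence (10) holds for large $K$, with $M$ depending only on $p$ and $B$.

*Step 3: the law of a local estimate.* A uniformly random rank-$j$ projection of a standard normal vector has density
$$g_j(x)=c_{j,p}\|x\|^{j-p}e^{-\|x\|^2/2}.$$
It satisfies $\|\nabla\sqrt{g_j}\|^2\le C\|x\|^{j-p-2}e^{-\|x\|^2/4}$.

The mixture of the laws $N(0,\Gamma)$ is thus the convolution of $N(0,I)$ with $(\mu+\nu)/K$, where
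$$\mu(x)=\frac{K_*}{(BK)^p}\,g_1\Big(\frac x{BK}\Big),\qquad \nu=\sum_r\nu_r,\qquad \nu_r(x)=\frac{K_r}{s_rr^{p-1}}\,g_d(D_r^{-1}x).$$
Direct differentiation gives
$$\mu\le\frac CB\|x\|^{1-p},\qquad \|\nabla\mu\|\le\frac CB\|x\|^{-p},\qquad \|\nabla\sqrt\mu\|^2\le\frac CB\|x\|^{-p-1}.\tag{15}$$
Let a superscript $*$ denote translation by $\Delta e_1$. Then
$$H(\mu+\nu,\mu^*+\nu^*)\le H(\mu+\nu,\mu^*+\nu)+H(\nu,\nu^*).\tag{16}$$

*Step 4: the layers carry little information.* Let $K^{-1}\le t\le1/2$. Bound the integral over $\|x\|<2t$ by the two masses there, and use (12) outside. This gives
$$H^2\{g_d,g_d(\cdot-te_1)\}\le Ct^d+Ct^2\int_t^\infty\rho^{d-3}e^{-\rho^2/4}d\rho\le C\ell t^2 .$$
Applying this with $t=\Delta/s_r$ yields
$$H^2(\nu,\nu^*)\le C\ell\sum_r\frac{K_r\Delta^2}{s_r^2}=\frac CB\sum_r\omega_r\le\frac CB .$$

*Step 5: the layers hide the needles.* The integrand of $H^2(\mu+\nu,\mu^*+\nu)$ is bounded by both $(\sqrt\mu-\sqrt{\mu^*})^2$ and $(\mu-\mu^*)^2/\nu$. Put $\rho(x)=\min(\|x\|,\|x-\Delta e_1\|)$.

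The region $\rho<1$ contributes at most $C/B$, by (15). The region $\rho\ge\Delta^2$ also contributes at most $C/B$, by (12) and (15).

The rest of the space is covered by the shells $r\le\rho<2r$, each of volume at most $Cr^p$. On such a shell, (15) gives
$$|\mu-\mu^*|\le CB^{-1}r^{1-p}\min(1,\Delta/r).$$
We also have $\|D_r^{-1}x\|\le3$ there, so $\nu\ge\nu_r\ge c\Delta y_r\omega_r^{-1}r^{1-p}$. Since $r\min(1,\Delta/r)^2=\Delta y_r$, the shell contributes at most $CB^{-2}\omega_r$. Summing over $r$, we find that the square of the left side of (16) is at most $C/B$.

*Step 6: conclusion.* Consider $K$ independent draws from the mixture in Step 3, and $K$ independent draws from its translate by $\Delta e_1$. Their joint laws are at TV distance at most $(C/B)^{1/2}$. Choose $B=B(p)$ to make this at most $1/4$. Then choose $L_0(p)$ so that Lemma 4 and the construction preceding it apply.

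Draw $\Gamma_1,\dots,\Gamma_K$ from the prior. Use the storage of Section A.4 if they are realizable, and a fixed admissible model otherwise. Take $\beta_0$ to be $0$ or $a_N\Delta e_1$.

By Lemma 2 and dominated convergence, the two resulting laws of $(\hat\beta_k/a_N)_k$ are at TV distance at most $1/4+2/K+o(1)$. This is below $1/3$ for large $K$ and $N$. Under one of the two hypotheses, any rule therefore has error at least $a_N\Delta/2$ with probability at least $1/3$. The supremum over models is at least this prior average. Finally, $a_N\Delta=\xi^{1/2}\ell^{-1/3}K^{2/3}N^{-1/2}$. □

### A.6 Proof of Theorem 2(b)

Given the covariates, the partition and $\mathcal P$, the pilot responses are independent of the local estimates. We only use values $\beta_0\to0$. Because the error has a density, the pilot responses may be replaced by independent errors at a TV cost $o(1)$, and then ignored. Also, with probability tending to one, the pilot contains no relabelled record.

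*Step 1: estimation of $\beta_0$ when $n\le K$.* Let all the $\Gamma_k$ be independent needles of length $\Lambda=BK/n$. By (11), Lemma 4 applies with $M=M(p,B)$.

Given $\Gamma_k$, the variable $\bar f(x)$ has mean at most $CB$ and variance at most $C\Lambda/K=CB/n$. When $L/B$ is large, Chebyshev's inequality gives $E\pi_k\le CB/(nL^2)$. By Lemma 3, drawing the pilot covariates from $f_{\Gamma_k}$ instead of $\tilde f_k$ costs at most $CB/L^2$ in TV.

Make this replacement and pass to the normal limit of Lemma 2. Reveal $\Gamma_k$ for the at most $n$ machines represented in the pilot. Given this information and the pilot, the vectors $(\hat\beta_k-\beta_0)/a_N$ are independent. They have law $N(0,\Gamma_k)$ for the represented machines. For the others, their law is the convolution of $N(0,I)$ with $q(x)=\Lambda^{-p}g_1(x/\Lambda)$.

Compare $\beta_0=0$ with $\beta_0=a_Nte_1$, where $t=(Bn)^{-1/2}$. Each represented machine contributes at most $t^2/4$ to $\sum H^2$, since $\Gamma_k\succeq I$.

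For the other machines, let $\chi(x)=\min\{1,(\|x\|-1)_+\}$ and split $q=(1-\chi^2)q+\chi^2q$. The first part has mass at most $C/\Lambda$, so after convolution it contributes at most $Ct^2/\Lambda$. The second part contributes at most
$$t^2\int\|\nabla(\chi\sqrt q)\|^2\le Ct^2/\Lambda .$$
Thus $\sum H^2\le nt^2/4+CKt^2/\Lambda\le C/B$.

Choose $B$ large, and then enlarge $L_0(p)$ and $K_0$, so that the total TV distance is eventually at most $1/3$. As in Section A.5, any rule then has $\|T-\beta_0\|\ge a_Nt/2$ with worst-case probability at least $1/3$. This proves the assertion about $\beta_0$.

By Lemmas 1 and 2, $\|\hat\beta_N-\beta_0\|\le C'N^{-1/2}$ with limiting probability at least $11/12$, where $C'=C'(p,L,\xi)$. The assertion about $\hat\beta_N$ therefore follows when $K/n\ge A$, for a large constant $A=A(p,L,\xi)$.

*Step 2: the case $K/n<A$.* Take $\beta_0=0$, and let $f$ be the density of $Z$ from Section A.4. Let $\theta_1,\dots,\theta_K$ be independent uniform signs, and put $\alpha=\alpha_0\sqrt{K/n}$, where $\alpha_0=\alpha_0(p,A)$ is small. Use uniform labels as before, and give label $k$ the covariate density
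$$f(x)\Big\{1+\alpha\theta_k\,\frac{\|x\|^2-p}{\operatorname{Var}(Z_1^2)}\Big\}.$$
This design satisfies (A1) for $L\ge L_0(p)$, and $\Sigma_k\to_p(1+\alpha\theta_k)I$. We may assume $\alpha\le1/2$.

By Lemma 2, given the signs, we may treat $V_k=\hat\beta_k/a_N$ as independent $N(0,(1+\alpha\theta_k)^{-1}I)$ vectors, independent of the pilot. Moreover,
$$\frac{\hat\beta_N-T}{a_N}=\frac{\sum_k(1+\alpha\theta_k)(V_k-T/a_N)}{\sum_k(1+\alpha\theta_k)}+o_p(1).\tag{17}$$

Given all of the master's information, the signs are independent. Let $p_k$ be the posterior probability that $\theta_k=1$, and let $n_k$ be the number of pilot records from machine $k$. Given the labels, $E|2p_k-1|$ is the TV distance between the two possible laws of the observations from machine $k$. Each of these $1+n_k$ observations contributes at most $C\alpha^2$ to $\sum H^2$. Since $En_k=n/K$,
$$E|2p_k-1|\le C\alpha\sqrt{1+n/K}\le C\alpha_0\sqrt{A+1}.$$
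For small $\alpha_0$, with probability at least $0.9$, at least $3K/4$ machines therefore have $p_k\in[1/4,3/4]$.

The first coordinates $V_{k1}$ are i.i.d. with density at most $1/2$. For large $K$, with probability at least $0.9$, no interval of length $1/4$ contains more than $K/4$ of them.

On these two events, consider the first coordinate of the numerator in (17). Whatever $T$ is, at least $K/2$ of its terms take two values at distance at least $\alpha/4$, each with conditional probability at least $1/4$.

Write $\mathcal Q(R)$ for the largest probability that a variable $R$ gives to a closed interval of length $\alpha/8$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy
$$\mathcal Q\Big(\sum_kR_k\Big)\le C\Big[\sum_k\{1-\mathcal Q(R_k)\}\Big]^{-1/2}.$$
Here the right side is at most $CK^{-1/2}$. For small $c$ and large $K$, the numerator thus exceeds $c\alpha\sqrt K$ in absolute value with conditional probability at least $1/2$. The denominator in (17) is at most $2K$. Hence, with limiting probability at least $0.4$,
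$$\|T-\hat\beta_N\|\ge c\,a_N\alpha/\sqrt K=c\,\alpha_0\,\xi^{1/2}\sqrt{K/(nN)} .$$
This completes the proof. □

## References

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Chierichetti, F., Dasgupta, A., Kumar, R., Lattanzi, S. (2014). Learning entangled single-sample Gaussians. In: *ACM–SIAM Symposium on Discrete Algorithms*.

Compton, S., Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In: *ACM Symposium on Theory of Computing*.

Diakonikolas, I., Kane, D. M., Liu, S., Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv preprint arXiv:2501.05425.

Dobriban, E., Sheng, Y. (2021). Distributed linear regression by averaging. *Annals of Statistics, 49,* 918–943.

Gu, J., Chen, S. (2022). Weighted distributed estimation under heterogeneity. arXiv preprint arXiv:2209.06482.

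Han, Y., Shetty, A., Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv preprint arXiv:2603.13499.

Jordan, M. I., Lee, J. D., Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association, 114,* 668–681.

Li, S., Wang, K., Xu, Y. (2023). Robust estimation for nonrandomly distributed data. *Annals of the Institute of Statistical Mathematics, 75,* 493–509.

Liang, Y., Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. In: *Conference on Learning Theory*.

Lin, T., Kong, L., Stich, S. U., Jaggi, M. (2020). Ensemble distillation for robust model fusion in federated learning. In: *Advances in Neural Information Processing Systems, 33*.

Pan, R., Ren, T., Guo, B., Li, F., Li, G., Wang, H. (2021). A note on distributed quantile regression by pilot sampling and one-step updating. *Journal of Business and Economic Statistics*. https://doi.org/10.1080/07350015.2021.1961789.

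Pensia, A., Jog, V., Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. *Information and Inference, 11,* 959–1036.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications, 6,* 94–97.

Wang, F., Huang, D., Zhu, Y., Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv preprint arXiv:2004.02414.

Yao, W., Lindsay, B., Li, R. (2012). Local modal regression. *Journal of Nonparametric Statistics, 24,* 647–663.

Zhang, Y., Duchi, J. C., Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research, 14,* 3321–3363.

Zhu, X., Li, F., Wang, H. (2021). Least-square approximation for a distributed system. *Journal of Computational and Graphical Statistics, 30,* 1004–1018.
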